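# Which Model Does Parameter-free Stochastic Learning Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

PiSTOL is a kernel stochastic gradient algorithm that attains the optimal capacity-independent rates, up to logarithms, without tuning. It is said to select a model while it trains. We ask which model it selects.

For nonnegative convex Lipschitz losses and noisy labels, we prove that its output minimizes the excess risk plus $\sqrt{\log T/T}$ times the RKHS norm, up to a constant factor and with high probability. Consequently, below the source exponent $1/2$, its known rates are attained on individual problems, whatever the capacity of the kernel.

When the target lies in the RKHS and the risk is curved around it, we obtain exact asymptotics. The last iterate converges almost surely in the RKHS norm, the step size obeys an explicit law, and the averaged solution is asymptotically an explicit spectral estimator. This gives the rates beyond the exponent $1/2$ and shows where they saturate.

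## 1 Introduction

In one-pass kernel learning the step size acts as a regularization parameter, and its best value depends on the unknown smoothness of the target. Orabona [13] removed the need to tune it with the PiSTOL algorithm. Under a source condition with exponent $\beta\le1/2$, its expected excess risk is $\tilde O(T^{-2\beta/(2\beta+1)})$. He interpreted this as model selection, with the unsquared RKHS norm as an implicit regularizer.

That interpretation rests on an upper bound on the regret. The bound shows that PiSTOL does at least as well as a regularized predictor. It does not show that PiSTOL resembles one, or exclude much faster convergence when the kernel has small capacity or the target is smoother.

*We determine the model that the unmodified PiSTOL algorithm selects: up to constants for general losses, and asymptotically exactly for well-specified curved problems.* The resulting rates are two-sided. The results also answer, for noisy labels, two questions left open in [13]: high-probability bounds hold, and under curvature the last iterate converges in the RKHS norm.

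Sec. 2 gives the definitions and Sec. 3 the intuition. Sec. 4 presents a stronger regret bound, and Sec. 5 contains the statistical results. Earlier work is compared in Sec. 6, and limitations are discussed in Sec. 7. Proofs are in the Appendix.

## 2 Problem Setting and Definitions

Let $\mathcal X\subset\mathbb R^d$ be compact and let $K$ be a Mercer kernel with $K(x,x)\le1$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$, and $K_x=K(x,\cdot)$. The samples $(x_t,y_t)$ are IID, with input marginal $\mu$. We assume that $\mu$ has full support, since otherwise we can restrict $K$ to the support. We write $\mathbb E_t$ for expectation given the first $t-1$ samples.

The loss $\ell(z,y)\ge0$ is convex and $L$-Lipschitz in $z$, and $\ell(0,y)\le\ell_0$. We fix a measurable subgradient $\ell'(z,y)$. The loss is *$H$-smooth* if $\ell'$ is $H$-Lipschitz in $z$. Define
$$\ell_t(f)=\ell(f(x_t),y_t),\qquad \mathcal E(f)=\mathbb E\,\ell(f(x),y),\qquad \Delta(f)=\mathcal E(f)-\inf_{\mathcal H}\mathcal E,$$
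$$\mathcal A(\tau)=\inf_{h\in\mathcal H}\big[\Delta(h)+\tau\|h\|\big],\qquad \tau_T=\sqrt{\frac{\log T}{T}}.$$
The function $\mathcal A$ is nonnegative, nondecreasing, concave and at most $\ell_0$.

The *source condition* with exponent $\beta$ says that the pointwise risk minimizer lies in $L_K^\beta(L^2(\mu))$, where $L_K$ is the integral operator of $K$. For smooth losses and $\beta\le1/2$, it implies $\inf_h[\Delta(h)+\lambda\|h\|^2]=O(\lambda^{2\beta})$ [13, Appendix]. Since $\tau\|h\|\le\lambda\|h\|^2+\tau^2/(4\lambda)$, it follows that
$$\mathcal A(\tau)=O\big(\tau^{4\beta/(2\beta+1)}\big).\tag{1}$$

**PiSTOL [13].** Fix $a\ge2.25L$ and $b>0$. Start from $g_0=0$ and $\alpha_0=aL$, and write
$$q_t=\frac{\|g_t\|^2}{2\alpha_t},\qquad \Psi_t=be^{q_t},\qquad \eta_{t+1}=\frac{\Psi_t}{\alpha_t}.$$
For $t=1,2,\dots$, set
$$f_t=\eta_tg_{t-1},\qquad k_t=-\ell'(f_t(x_t),y_t)K_{x_t},\qquad g_t=g_{t-1}+k_t,\qquad \alpha_t=\alpha_{t-1}+a\|k_t\|.$$
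The output is $\bar f_T=\frac1T\sum_{t\le T}f_t$. We call $\eta_t$ the step size. These definitions give
$$\|f_{t+1}\|\sqrt{\alpha_t}=be^{q_t}\sqrt{2q_t}.\tag{2}$$

All our statistical results assume noisy labels.

**(N)** $\ m_0:=\inf_{f\in\mathcal H}\mathbb E\big[|\ell'(f(x),y)|\sqrt{K(x,x)}\big]>0$.

For the hinge and logistic losses with $K(x,x)>0$, (N) holds whenever the Bayes misclassification risk is positive.

The exact asymptotics need a second assumption. Let $c_x(z)=\mathbb E[\ell(z,y)\mid x]$.

**(C)** The loss is $H$-smooth. There are $f^*\in\mathcal H\setminus\{0\}$, a function $w$ with $0<w_-\le w\le w_+$, and constants $\delta_0>0$ and $D\ge0$ such that, for almost every $x$,
$$|c_x'(f^*(x)+v)-w(x)v|\le Dv^2\qquad\text{for }|v|\le\delta_0.$$

Logistic regression with nonzero log-odds in $\mathcal H$ satisfies (C). Huber regression with a nonzero target in $\mathcal H$ satisfies it with $D=0$, if the noise is centered and bounded by a constant smaller than the Huber threshold.

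## 3 A Gentle Start: Weight Decay and the Discrepancy Principle

This section is informal and is not used in the proofs. The update can be written as
$$f_{t+1}=\frac{\eta_{t+1}}{\eta_t}\,(f_t+\eta_tk_t).$$
So PiSTOL takes a gradient step and then rescales the result. When $\eta_t$ decreases, the rescaling is a weight decay.

Identity (2) determines the strength of this decay. Under (N), $\alpha_t$ grows linearly. As long as $\|f_t\|$ lies between a constant and a power of $t$, (2) forces $q_t\asymp\log t$. The average gradient therefore has norm
$$\|g_t\|/t\asymp\tau_t.$$
Choosing the regularization so that a residual has a prescribed size is known as a *discrepancy principle*. A nonzero minimizer of $\mathcal E(h)+\tau\|h\|$ obeys the same rule, because its risk gradient has norm $\tau$.

Two predictions follow. First, the prescribed level ignores the eigenvalues of $L_K$, so small capacity should not reduce the bias. Second, the accumulated noise is of order $\sqrt t$, which is smaller than $\|g_t\|$ by a factor $\sqrt{\log t}$. The logarithm in the regret bound should therefore be enough to stabilize the direction of $f_t$, even in infinite dimension.

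## 4 A Penalty in the Regret of PiSTOL

The regret bound of [13] can be strengthened by a penalty on the norms of the algorithm's own iterates.

**Theorem 1.** *Let $\omega_t=a\|k_t\|\,\|g_{t-1}\|/(72\alpha_{t-1})$. For every sequence of samples and every $h\in\mathcal H$,*
$$\sum_{t=1}^T\big[\ell_t(f_t)-\ell_t(h)+\omega_t\|f_t\|\big]+\frac{\Psi_T}2\le\|h\|\sqrt{2\alpha_T\log\Big(1+\frac{2\|h\|\sqrt{\alpha_T}}b\Big)}+Cb\log(1+T),$$
*where $C$ is an absolute constant.*

In the regime of Sec. 3, $\omega_t$ has mean of order $\tau_t$. The iterates and the competitor are then charged for their norms at comparable rates.

## 5 Convergence Results

### 5.1 General losses

**Theorem 2.** *Assume (N). There are $C$ and $T_0$, depending only on $a,b,L,\ell_0,m_0$, with the following property. For $T\ge T_0$ and $e^{-T^{1/3}}\le\delta<1$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\big[\Delta(f_t)+\tau_T\|f_t\|\big]+\eta_{T+1}\le C\Big(\mathcal A(\tau_T)+\tau_T\frac{\log(T/\delta)}{\log T}\Big).$$

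By convexity and the Borel–Cantelli lemma, almost surely for all large $T$,
$$\mathcal A(\tau_T)\le\Delta(\bar f_T)+\tau_T\|\bar f_T\|\le C\big(\mathcal A(\tau_T)+\tau_T\big).\tag{3}$$
Unless $0$ is optimal, the last term can be absorbed, because $\mathcal A(\tau)\ge\tau\Delta(0)/L$ for $\tau\le L$. Thus PiSTOL solves the norm-regularized problem up to a constant factor.

For smooth losses and $\beta\le1/2$, Theorem 2 and (1) also give the high-probability bound
$$\Delta(\bar f_T)=O\left(\Big(\frac{\log T}T\Big)^{\frac{2\beta}{2\beta+1}}+\frac{\log(1/\delta)}{\sqrt{T\log T}}\right).$$
It needs no eigenvalue or sup-norm embedding assumption.

The norm bound in (3) limits how well $\bar f_T$ can approximate the target. This yields a converse.

**Corollary 1.** *Assume (N) and let $0<\theta<1$.*

1. *If $\mathcal A(\tau)=O(\tau^\theta)$, then $\Delta(\bar f_T)=O(\tau_T^\theta)$ almost surely.*
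2. *If $\Delta(\bar f_T)=O(\tau_T^\theta)$ with positive probability, then $\mathcal A(\tau)=O(\tau^\theta)$.*
3. *If $\mathcal A(\tau)\asymp\tau^\theta$, then $\Delta(\bar f_T)\asymp\tau_T^\theta$ almost surely.*

In this range, the approximation error alone determines the rate, including its logarithm. Fast eigenvalue decay does not improve it.

Up to logarithms, the upper bound does not require averaging.

**Corollary 2.** *Under (N), $\ \mathbb E\,\Delta(f_T)=O\big((\mathcal A(\tau_T)+\tau_T)\log^2T\big)$.*

### 5.2 Targets in the RKHS

Under (C), let $m=\mathbb E\big[|\ell'(f^*(x),y)|\sqrt{K(x,x)}\big]$.

**Theorem 3.** *Assume (N) and (C). Almost surely,*
$$\|f_T-f^*\|\to0,\qquad \eta_T\sim\frac{\|f^*\|}{\sqrt{am\,T\log T}},\qquad \Big\|\frac1T\sum_{t=1}^T\nabla\mathcal E(f_t)\Big\|\sim\sqrt{am}\,\tau_T.$$

The last relation is the discrepancy principle of Sec. 3, with its exact constant.

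To describe the selected estimator, let $\Sigma=\int w(x)K_x\otimes K_x\,d\mu$. This operator is injective and has an orthonormal eigenbasis $(e_i)$, with eigenvalues $\lambda_i$. Put $|h|_\Sigma=\|\Sigma^{1/2}h\|$ and
$$\gamma_T=\frac{\sqrt{am}}{2\|f^*\|}\,\tau_T,\qquad p(z)=\frac{2(e^{-z}-1+z)}{z^2},\qquad W^0_t(\lambda)=\frac{1-e^{-(1-\sqrt{t/T})\lambda/\gamma_T}}\lambda.$$
The bias, the variance scale and the maximal effective dimension are
$$B_T=|p(\Sigma/\gamma_T)f^*|_\Sigma,\qquad V_T=\frac1T\sum_i\frac{\lambda_i^2}{(\lambda_i+\gamma_T)^2},\qquad \mathcal N_T=\sup_x\|(\Sigma+\gamma_T)^{-1/2}K_x\|^2.$$
Finally, let $\xi_t^*=-\ell'(f^*(x_t),y_t)K_{x_t}$. These vectors are IID and centered.

**Theorem 4.** *Assume (N) and (C). Then*
$$\bar f_T=f^*-p(\Sigma/\gamma_T)f^*+\frac1T\sum_{t=1}^TW_t^0(\Sigma)\xi_t^*+\mathrm{Rem}_T,$$
*where*
$$|\mathrm{Rem}_T|_\Sigma=o_P\big(B_T+\sqrt{V_T}\big)+O_P\big(D\gamma_T\sqrt{\mathcal N_T}\big).$$

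The leading part is a spectral estimator with residual filter $p$ and the deterministic regularization parameter $\gamma_T$.

**Corollary 3.** *Assume (N) and (C).*

1. *We have $\Delta(\bar f_T)=O_P(B_T^2+V_T+D^2\gamma_T^2\mathcal N_T)$. Under a source condition with $1/2\le\beta\le1$, $B_T^2=O((\log T/T)^\beta)$.*
2. *If $V_T+D^2\gamma_T^2\mathcal N_T=o(B_T^2)$, then $\Delta(\bar f_T)=(\frac12+o_P(1))B_T^2$.*
3. *Suppose that $D=0$ and that $\mathbb E[\ell'(f^*(x),y)^2\mid x]$ is bounded away from zero. Then, for some $c>0$ and all large $T$, $\ \Delta(\bar f_T)\ge c(B_T^2+V_T)$ with probability at least $c$.*

For example, in finite dimension with $D=0$,
$$\frac T{\log T}\,\Delta(\bar f_T)\to\frac{am}2\,\frac{\|\Sigma^{-1/2}f^*\|^2}{\|f^*\|^2}\quad\text{in probability}.$$

Appendix A applies the results to a Sobolev kernel with $\lambda_i\asymp i^{-\nu}$, $\nu>1$, and a fixed target of exact smoothness $\beta$. The orders of the excess risk are as follows.

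| Smoothness | Order of $\Delta(\bar f_T)$ | Sense |
|---|---|---|
| $0<\beta<\frac12$ | $(\log T/T)^{2\beta/(2\beta+1)}$ | almost surely |
| $\frac12<\beta\le1-\frac1{2\nu}$ | $(\log T/T)^{\beta}$ | in probability |
| $\beta>1-\frac1{2\nu}$ | $T^{-1}(T/\log T)^{1/(2\nu)}$ | Corollary 3, parts 1 and 3 |

The minimax exponent for this smoothness is $2\beta\nu/(2\beta\nu+1)$. Within the table, PiSTOL attains it at exactly one value, $\beta=1-1/(2\nu)$.

For each of these kernels, the rate continues to improve beyond $\beta=1/2$, where the bound in [13] stops. Letting $\nu\downarrow1$ shows, however, that no exponent above $1/2$ holds for all kernels, however smooth the target is.

## 6 Related Work

PiSTOL builds on unconstrained online linear optimization [11]. Later work introduced coin betting [14] and regret bounds in terms of squared gradients [5]. The proof of Lemma 1 uses the multiplicative viewpoint of those papers. Minimax lower bounds on the cost of adaptivity appear in [4], and a parameter-free method with an $o(T^{-1/2})$ asymptotic rate appears in [8]. We know of no earlier matching upper and lower rates for an algorithm of PiSTOL's type on individual kernel problems.

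High-probability guarantees are known for other parameter-free algorithms [3, 9, 22]. In particular, Zhang and Cutkosky [22] add regularizers whose negative contribution to the regret cancels martingale deviations. We borrow that idea. Theorem 1 shows that PiSTOL already contains a suitable penalty.

The closest result to Theorem 3 is by Orabona and Pál [15]. They prove almost sure convergence in finite dimension for a related algorithm, whose gradients are rescaled by a square-summable sequence. RKHS-norm convergence with prescribed step sizes is studied in [7, 20, 21]. Here the space can be infinite-dimensional, and the step sizes depend on the data and are not square-summable.

Steinwart, Hush and Scovel [19] analyze explicit regularization by powers of the norm. Schölpple, Liu and Steinwart [17] relate self-regularized methods to approximate regularized empirical risk minimization. Dieuleveut and Bach [6] obtain capacity-dependent rates for tuned averaged SGD. Corollary 1 shows that PiSTOL does not inherit these rates.

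Converse and saturation theorems are known for Tikhonov regularization [10, 12], and statistical discrepancy principles are studied in [2]. Our linearization follows Polyak and Juditsky [16], with coordinatewise martingale maxima to handle the random step sizes. Corollary 2 uses the suffix-averaging argument of Shamir and Zhang [18].

## 7 Discussion

PiSTOL selects its model by holding the average gradient at the level $\sqrt{\log T/T}$. This rule accounts for its capacity-independent optimality and for the convergence of its iterates. It also explains why the algorithm misses most capacity-dependent rates.

We keep $a$ and $b$ fixed as $T$ grows, and we have not optimized constants. Assumption (N) excludes noiseless problems, where $\alpha_t$ can grow sublinearly. The asymptotics of Sec. 5.2 rely on $\log\log T$ being small compared with $\log T$, so they may set in slowly. For targets outside $\mathcal H$, we determine the order of the risk but leave the limiting filter open.

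## Appendix A. The Sobolev Example

Let $\mu$ be uniform on the circle. Let $K$ be translation invariant, with $K(x,x)=1$ and Fourier coefficients of order $(1+|j|)^{-\nu}$. Take
$$f^*(x)=\sum_{j\ge1}2^{-j\nu\beta}\cos(2^jx),\qquad y=f^*(x)\pm\tfrac12,$$
with an independent fair sign, and use the Huber loss with threshold $1$. Then (N) holds, and $c_x'(f^*(x)+v)=v$ for $|v|\le1/2$.

**Case $\beta<1/2$.** Smoothness and Jensen's inequality give
$$c\min\big(\|h-f^*\|_{L^1}^2,\|h-f^*\|_{L^1}\big)\le\Delta(h)\le\tfrac12\|h-f^*\|_{L^2}^2.$$
Choose $j$ with $2^{j\nu(1/2+\beta)}\asymp1/\tau$. Truncating $f^*$ at this index gives $\mathcal A(\tau)=O(\tau^{4\beta/(2\beta+1)})$.

Conversely, suppose that the coefficient of $\cos(2^jx)$ in $h$ is less than half of that in $f^*$. Then $\Delta(h)\ge c2^{-2j\nu\beta}$. Otherwise, $\|h\|\ge c2^{j\nu(1/2-\beta)}$. Hence $\mathcal A(\tau)\asymp\tau^{4\beta/(2\beta+1)}$, and Corollary 1 applies.

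**Case $\beta>1/2$.** Assumption (C) holds with $D=0$. Since $p(z)\asymp1/(1+z)$,
$$B_T^2\asymp\sum_j2^{-2j\nu\beta}\min(1,\gamma_T2^{j\nu})^2,\qquad V_T\asymp\frac{\gamma_T^{-1/\nu}}T\asymp\frac{\gamma_T^{2-1/\nu}}{\log T}.$$
The first quantity is of order $\gamma_T^{2\beta}$ if $\beta<1$, and is $O(\gamma_T^2\log T)$ otherwise. Corollary 3 gives the remaining rows of the table.

## Appendix B. Proofs

Throughout, we write
$$r_t=\|f_t\|,\qquad\Delta_t=\Delta(f_t),\qquad d_t=\frac{a\|k_t\|}{\alpha_{t-1}},\qquad v_t=\frac{\langle g_{t-1},k_t\rangle}{\alpha_{t-1}}.$$
Note that $0\le d_t\le1$, $\ \langle f_t,k_t\rangle=\Psi_{t-1}v_t$, and $\omega_tr_t=\Psi_{t-1}q_{t-1}d_t/36$.

### B.1 Proof of Theorem 1

**Lemma 1.** *With $C_0=4e^{16}$,*
$$\Psi_t\le\Psi_{t-1}+\langle f_t,k_t\rangle-\tfrac1{36}\Psi_{t-1}q_{t-1}d_t+C_0bd_t.$$

*Proof.* Write $q,\Psi,\alpha$ for the values at time $t-1$, and $v,d$ for $v_t,d_t$. Let $\kappa=L/a\le4/9$. From $\|g_{t-1}\|\le\alpha/a$ and $\|k_t\|\le L$, we get
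$$|v|\le\kappa,\qquad qd\le\kappa/2,\qquad\|k_t\|^2/\alpha\le\kappa d,\qquad v^2\le2\kappa qd.$$
Expanding $\|g_t\|^2$ gives
$$q_t-q=\frac{v-qd+\|k_t\|^2/(2\alpha)}{1+d}.\tag{4}$$
Since $|v-qd|\le3\kappa/2$,
$$q_t-q\le v-qd+2\kappa d\le v-v^2-(1-2\kappa)qd+2\kappa d.$$
For $v\ge-1/2$ we have $v-v^2\le\log(1+v)$. Therefore
$$\Psi_t\le\Psi(1+v)e^{-(q-8)d/9}.$$

If $q\ge16$, the exponential is at most $e^{-qd/18}\le1-qd/20$, because $qd\le2/9$. Using $1+v\ge5/9$, we obtain $\Psi_t\le\Psi(1+v)-\Psi qd/36$.

If $q<16$, the exponential is at most $1+2d$, so $\Psi_t\le\Psi(1+v)+3\Psi d$. In this case $\Psi qd/36\le\Psi d$ and $\Psi\le be^{16}$, which proves the claim. ∎

*Proof of Theorem 1.* Convexity gives $\ell_t(f_t)-\ell_t(h)\le\langle k_t,h-f_t\rangle$. Also,
$$\sum_{t\le T}d_t\le2\sum_{t\le T}\log(1+d_t)=2\log(\alpha_T/\alpha_0)\le2\log(1+T).$$
Summing Lemma 1 therefore bounds the left side of the theorem by
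$$\langle h,g_T\rangle-\Psi_T/2+b+2C_0b\log(1+T).$$
By [11, Lemma 14], for all $\alpha,b'>0$,
$$\sup_g\big[\langle h,g\rangle-b'e^{\|g\|^2/(2\alpha)}\big]\le\|h\|\sqrt{2\alpha\log(1+\|h\|\sqrt\alpha/b')}.$$
Apply this with $\alpha=\alpha_T$ and $b'=b/2$. ∎

### B.2 Proof of Theorem 2

**Lemma 2.** *Let $X_1,\dots,X_T\ge0$ be adapted and bounded, and let $\zeta>0$. With probability at least $1-\delta$,*
$$\sum_t(\mathbb E_tX_t-X_t)\le\zeta\sum_t\mathbb E_tX_t^2+\zeta^{-1}\log(1/\delta).$$
*If $\zeta X_t\le1$ for all $t$, the same statement holds for $\sum_t(X_t-\mathbb E_tX_t)$.*

*Proof.* Since $e^u\le1+u+u^2$ for $u\le1$, we have $\mathbb E_te^{\mp\zeta X_t}\le\exp(\mp\zeta\mathbb E_tX_t+\zeta^2\mathbb E_tX_t^2)$. Apply Markov's inequality to the resulting supermartingale. ∎

*Proof of Theorem 2.* Write $\tau=\tau_T$ and $n=\lceil1/\tau\rceil$, and take $T$ large. Convexity and nonnegativity of the loss give $\langle f_t,k_t\rangle\le\ell_t(0)-\ell_t(f_t)\le\ell_0$. With $C_1=\ell_0+C_0b$, Lemma 1 then gives, deterministically for $t\le T$,
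$$\Psi_t\le b+C_1t,\qquad q_t\le C\log T,\qquad r_{t+1}\le\Psi_t/a.\tag{5}$$

Let $\mathcal G$ be the event that
$$\sum_{j=s+1}^t\|k_j\|\ge\frac{m_0}2(t-s)\quad\text{for all }0\le s<t\le T\text{ with }t-s\ge n.$$
By (N) and Azuma's inequality, $P(\mathcal G^c)\le T^2e^{-cn}\le\delta/4$.

**Step 1: on $\mathcal G$, $r_t\le C/\tau$ for all $t\le T$.** For $t\le n$, this follows from (5). Now fix $n\le t\le T$, and for $s\le t$ put
$$\chi_s=\frac{\|k_s\|\log T}{144Lt}\in[0,1].$$
We have $d_s\ge\|k_s\|/(Lt)$. If $\Psi_{s-1}\ge t/\log T$, then $q_{s-1}\ge\frac14\log T$. Otherwise, $\chi_s\Psi_{s-1}\le1$. In both cases Lemma 1 yields
$$\Psi_s\le(1-\chi_s)\Psi_{s-1}+C_1+1.$$
Hence, on $\mathcal G$,
$$\Psi_t\le b+(C_1+1)\sum_{s\le t}\exp\Big(-\sum_{j=s+1}^t\chi_j\Big)\le C\Big(n+\frac t{\log T}\Big).$$
Since $\alpha_t\ge ct$, (2) and (5) give $r_{t+1}\le C\Psi_t\sqrt{\log T/t}\le C/\tau$.

**Step 2: the penalty.** Work on $\mathcal G$. If $t>n$ and $r_t\ge1$, then (2) and $\alpha_{t-1}\ge cn$ force $q_{t-1}\ge\frac18\log T$. Since $\alpha_{t-1}\le aLT$, it follows that $\omega_t\ge c\tau\|k_t\|$.

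By Step 1, the remaining rounds contribute at most $C(\tau T+n)\le C\tau T$ to $\tau\sum_t\|k_t\|r_t$. Therefore
$$\sum_t\omega_tr_t\ge c\tau\sum_t\|k_t\|r_t-C\tau T.\tag{6}$$

**Step 3: concentration.** Choose a deterministic $h$ with $\Delta(h)+\tau\|h\|\le\mathcal A(\tau)+\tau$. Then $\|h\|\le C/\tau$ and $\mathcal E(h)\le C$.

Let $\Lambda=\log(4/\delta)$ and $\zeta=\epsilon\tau$. Take the constant $\epsilon$ small enough that $\zeta(\ell_0+L\|h\|)\le1$, and that $\zeta(\ell_0+Lr_t)\le1/2$ on $\mathcal G$.

Apply Lemma 2 to $\ell_t(f_t)$, to $\|k_t\|r_t$ and to $\ell_t(h)$, using $\ell_t(f)\le\ell_0+L\|f\|$. With probability at least $1-\delta$, $\mathcal G$ holds together with
$$\sum_t[\mathcal E(f_t)-\ell_t(f_t)]\le\zeta\sum_t(\ell_0+Lr_t)(\ell_0+\Delta_t)+\Lambda/\zeta,$$
$$\sum_t\|k_t\|r_t\ge\frac{m_0}2\sum_tr_t-\Lambda/\zeta,$$
$$\sum_t[\ell_t(h)-\mathcal E(h)]\le C\zeta T(1+\|h\|)+\Lambda/\zeta.$$

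The right side of Theorem 1 is at most $C\tau T(1+\|h\|)$. Combining that theorem with (6) and these three bounds gives
$$\sum_t\Delta_t+c_1\tau\sum_tr_t+\frac{\Psi_T}2\le T\Delta(h)+C\tau T(1+\|h\|)+\frac12\sum_t\Delta_t+\zeta L\ell_0\sum_tr_t+\frac{C\Lambda}\zeta.$$
Here $c_1>0$ does not depend on $\epsilon$. Decrease $\epsilon$ so that $\epsilon L\ell_0\le c_1/2$, and move the two sums to the left.

Finally, divide by $T$. The theorem follows because $1/(\tau T)=\tau/\log T$, and $\eta_{T+1}\le C\Psi_T/T$ on $\mathcal G$. ∎

### B.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Part 1 follows from (3). Using $\bar f_T$ as a competitor in the definition of $\mathcal A$, (3) also gives, almost surely for all large $T$ and all $\epsilon\in(0,1)$,
$$\mathcal A(\epsilon\tau_T)\le\Delta(\bar f_T)+C\epsilon\big(\mathcal A(\tau_T)+\tau_T\big).\tag{7}$$
If $\mathcal A(\tau)\asymp\tau^\theta$, then $\Delta(\bar f_T)\ge(c\epsilon^\theta-C'\epsilon)\tau_T^\theta$. A small $\epsilon$ proves part 3.

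For part 2, fix an outcome on which (7) holds and $\Delta(\bar f_T)=O(\tau_T^\theta)$. For every small $\tau$ there is a $T$ with $\tau\le\tau_T\le2\tau$. Monotonicity and concavity of $\mathcal A$ then give
$$\mathcal A(\epsilon\tau)\le C'\tau^\theta+2C\epsilon\mathcal A(\tau).$$
Choose $\epsilon$ with $2C\epsilon^{1-\theta}\le1/2$. The function $F(\tau)=\mathcal A(\tau)/\tau^\theta$ satisfies $F(\epsilon\tau)\le C''+F(\tau)/2$ for all $\tau$ below some $\bar\tau$. It is bounded on $[\epsilon\bar\tau,\bar\tau]$, and hence on $(0,\bar\tau]$. ∎

*Proof of Corollary 2.* The map $(g,\alpha)\mapsto be^{\|g\|^2/(2\alpha)}$ is jointly convex. Thus, for $s\le T$,
$$\Psi_T\ge\Psi_{s-1}+\langle f_s,g_T-g_{s-1}\rangle-\eta_sq_{s-1}(\alpha_T-\alpha_{s-1}).$$
Compare this with Lemma 1 summed from $s$ to $T$. Using (5) and $b\le\Psi_{s-1}$, we get
$$\sum_{t=s}^T[\ell_t(f_t)-\ell_t(f_s)]\le\eta_s(q_{s-1}+C_0)(\alpha_T-\alpha_{s-1})\le C\eta_s(T-s+1)\log T.$$

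Put $\Gamma=\mathcal A(\tau_T)+\tau_T$. Apply Theorem 2 with $\delta=T^{-3}$, and use (5) on the failure event. This gives $\sum_{t\le T}\mathbb E\Delta_t\le CT\Gamma$, and $\mathbb E\eta_s\le C\Gamma$ for $T/2\le s\le T$.

Let $E_j$ be the mean of $\mathbb E\Delta_t$ over the last $j$ rounds. For $j\le T/2$,
$$E_j-E_{j+1}=\frac1{j(j+1)}\sum_{t=T-j}^T\mathbb E[\Delta_t-\Delta_{T-j}]\le\frac{C\Gamma\log T}j.$$
Summing over $j$ gives $E_1\le C\Gamma\log^2T$. ∎

### B.4 Proof of Theorem 3

Let $\xi_t=k_t+\nabla\mathcal E(f_t)$. These are martingale differences of norm at most $2L$. Put
$$M_t=\sum_{s\le t}\xi_s,\qquad M^*_{T,i}=\max_{t\le T}|\langle M_t,e_i\rangle|,\qquad Y_T=\sum_i(M^*_{T,i})^2.$$

**Lemma 3.** *Almost surely, $Y_T=o(T\log T)$.*

*Proof.* We use the pathwise Doob inequality [1]. For nonnegative numbers $z_0=0,z_1,\dots,z_T$ with running maxima $z^*_t$, it states that
$$(z^*_T)^2\le4z_T^2-4\sum_{t<T}z^*_t(z_{t+1}-z_t).$$
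Apply it to $z_t=|\langle M_t,e_i\rangle|$, use convexity of the absolute value, and sum over $i$. We get
$$Y_T\le4\|M_T\|^2-4\sum_{t<T}\langle h_t,\xi_{t+1}\rangle,\qquad h_t=\sum_iM^*_{t,i}\operatorname{sign}(\langle M_t,e_i\rangle)e_i.$$
Taking expectations gives $\mathbb EY_T\le CT$.

Since $\|h_t\|^2\le Y_t$, the martingale on the right has second moment $O(T^2)$. Boundedness of the increments gives $\mathbb E\|M_T\|^4=O(T^2)$. So $\mathbb EY_T^2=O(T^2)$, and
$$P(Y_{2^j}>2^jj^{2/3})=O(j^{-4/3}).$$
The Borel–Cantelli lemma and monotonicity of $Y_T$ finish the proof. ∎

**Lemma 4.** *Under (C), for every $f\in\mathcal H$,*
$$\Delta(f)\ge c\int\min(|f-f^*|^2,|f-f^*|)\,d\mu.$$
*Moreover, $\Sigma(f-f^*)-\nabla\mathcal E(f)=\int u_f(x)K_x\,d\mu$, where $\int|u_f|\,d\mu\le C\Delta(f)$. If $D=0$ and $\|f-f^*\|\le\delta_0$, then $u_f=0$.*

*Proof.* Decrease $\delta_0$, if needed, so that $D\delta_0\le w_-/2$. Integrating (C) and using convexity gives
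$$c_x(f^*(x)+v)-c_x(f^*(x))\ge\frac{w_-}4\min(v^2,\delta_0|v|).$$
This proves the first claim. For the others, take $v=f(x)-f^*(x)$ and $u_f(x)=w(x)v-c_x'(f(x))$. If $|v|\le\delta_0$, then $|u_f(x)|\le Dv^2$. Otherwise, $|u_f(x)|\le(w_++L/\delta_0)|v|$. ∎

*Proof of Theorem 3.* We argue on an event of probability one, and constants may depend on the outcome. Let $G_t=\sqrt{t\log t}$.

Since $\mathcal A(\tau)\le\tau\|f^*\|$, Theorem 2 with $\delta=T^{-2}$ gives
$$\sum_{s\le t}\Delta_s=O(G_t),\qquad\eta_t=O(\tau_t).\tag{8}$$
By (N) and the martingale law of large numbers, $\alpha_t\asymp t$. With (5), this gives $\|g_t\|=O(G_t)$, and hence $r_t=O(\log t)$.

**Step 1: convergence of the risk.** We have $v_t=O(\tau_t)$ and $d_t=O(1/t)$. By (4),
$$\frac{\eta_{t+1}}{\eta_t}=\frac{e^{q_t-q_{t-1}}}{1+d_t}=1+v_t+O(\tau_t^2).$$
Consequently,
$$f_{t+1}=f_t+P_tk_t+O(\tau_t^2\log t),\qquad P_t=\eta_t\Big(I+\frac{g_{t-1}\otimes g_{t-1}}{\alpha_{t-1}}\Big).$$
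The operator $P_t$ is predictable and positive, with norm $O(\tau_t\log t)$. Since $\mathcal E$ is smooth and Lipschitz,
$$\Delta_{t+1}\le\Delta_t+\langle\nabla\mathcal E(f_t),P_t\xi_t\rangle+O(t^{-1}\log^3t).\tag{9}$$

Multiply the martingale term by the predictable indicator of $\|P_t\|\le t^{-2/5}$. This changes only finitely many terms. By Azuma's inequality and Borel–Cantelli, the sums of these terms over $[s,T)$ are $O(T^{-1/15}\log T)$, uniformly in $s\in[T-T^{2/3},T]$.

By (8), some $s$ in this interval has $\Delta_s=O(G_T/T^{2/3})$. Summing (9) from that $s$ gives $\Delta_T\to0$. Lemma 4 then gives $f_t\to f^*$ in $L^1(\mu)$. Thus, for every $i$,
$$\langle f_t-f^*,e_i\rangle=\lambda_i^{-1}\int w\,e_i\,(f_t-f^*)\,d\mu\to0.\tag{10}$$

Since $f^*\ne0$, we have $\liminf r_t>0$. Together with $r_t=O(\log t)$ and (2), this yields
$$q_t\sim\tfrac12\log t,\qquad\|g_t\|\asymp G_t,\qquad\eta_t=\frac{r_t}{\|g_{t-1}\|}\ge\frac c{G_t}\tag{11}$$
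for large $t$.

**Step 2: convergence in norm.** Choose $t_0$ such that the last bound in (11) and $\eta_t\|\Sigma\|\le1/2$ both hold for $t>t_0$. Put $R_t=\int u_{f_t}(x)K_x\,d\mu$. Then
$$g_t=(I-\eta_t\Sigma)g_{t-1}+\Sigma f^*+\xi_t+R_t.\tag{12}$$
Let $\Pi_t(\lambda)=\prod_{j=t+1}^T(1-\eta_j\lambda)$. Iterating (12) gives
$$g_T=\Pi_{t_0}(\Sigma)g_{t_0}+\sum_{t=t_0+1}^T\Pi_t(\Sigma)(\Sigma f^*+\xi_t+R_t).\tag{13}$$

Let $Q_J$ be the orthogonal projection onto the closed span of $\{e_i:i>J\}$. The set $\{K_x\}$ is compact, so $\varepsilon_J:=\sup_x\|Q_JK_x\|\to0$. We bound the projections of the three sums in (13).

- **Target.** Since $\eta_t\lambda\Pi_t(\lambda)=\Pi_t(\lambda)-\Pi_{t-1}(\lambda)$, (11) gives $\sum_t\lambda\Pi_t(\lambda)\le G_T/c$. The contribution is at most $CG_T\|Q_Jf^*\|$.
- **Noise.** The weights $\Pi_t(\lambda_i)$ lie in $[0,1]$ and increase with $t$. By summation by parts, the $i$th coordinate is at most $2M^*_{T,i}$ in absolute value. This bound is pathwise, so the dependence of the weights on the noise is harmless. The contribution is at most $2\sqrt{Y_T}=o(G_T)$.
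- **Remainder.** Lemma 4 and (8) bound the contribution by $C\varepsilon_JG_T$.

The initial term in (13) is bounded, and $f_{T+1}$ is parallel to $g_T$. Therefore
$$\limsup_T\frac{\|Q_Jf_T\|}{\|f_T\|}\le C\big(\|Q_Jf^*\|+\varepsilon_J\big),$$
where $C$ does not depend on $J$.

Take $J$ so that the right side is less than $1/2$. Then (10) shows that $\|f_T\|$ is bounded. Letting $J\to\infty$ and using (10) again gives $\|f_T-f^*\|\to0$.

**Step 3: the constants.** Smoothness gives $\mathbb E_t\|k_t\|\to m$, so $\alpha_T\sim amT$. By (11),
$$\|g_T\|^2=2\alpha_Tq_T\sim am\,T\log T.$$
The law for $\eta_T=r_T/\|g_{T-1}\|$ follows. Finally, $\sum_{t\le T}\nabla\mathcal E(f_t)=M_T-g_T$, and $\|M_T\|\le\sqrt{Y_T}=o(G_T)$. ∎

### B.5 Proof of Theorem 4

Write $\gamma=\gamma_T$ and $W_t(\lambda)=(1-\Pi_t(\lambda))/\lambda$. Sum (12) over $t$, substitute (13), and cancel the injective operator $\Sigma$. With sums over $t_0<t\le T$, we get
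$$\sum_t(f_t-f^*)=W_{t_0}(\Sigma)g_{t_0}-\sum_t\Pi_t(\Sigma)f^*+\sum_tW_t(\Sigma)(\xi_t+R_t).\tag{14}$$

Theorem 3 gives $\sum_{t\le T}\eta_t\sim1/\gamma$. Hence
$$0\le W_t(\lambda),\,W_t^0(\lambda)\le\frac C{\lambda+\gamma}.\tag{15}$$
Also $p(z)\asymp1/(1+z)$, so $B_T\ge c\gamma$. After division by $T$, the initial term in (14) and any fixed number of rounds contribute $O(\gamma^{-1/2}/T)=o(B_T)$ in the norm $|\cdot|_\Sigma$. We may therefore disregard them.

**Step 1: the products.** Put $S_t=(1-\sqrt{t/T})/\gamma$, $\ \eta_t^0=S_{t-1}-S_t$, and $T'=T/\log T$. All estimates below are uniform in $0<\lambda\le\|\Sigma\|$.

By Theorem 3, both $\eta_t$ and $-\lambda^{-1}\log(1-\eta_t\lambda)$ equal $(1+o(1))\eta_t^0$, uniformly for $T'<t\le T$. Over $t_0<t\le T'$, each of these three sequences has sum $o(1/\gamma)$, while $S_t\sim1/\gamma$. It follows that
$$\Pi_t(\lambda)=e^{-(1+o(1))\lambda S_t}\qquad\text{uniformly in }t_0\le t\le T.\tag{16}$$

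**Step 2: the bias.** We have $p(z)=\int_0^1e^{-z(1-\sqrt u)}\,du$. The integrand is monotone and lies in $[0,1]$, so its Riemann sums have error $O(1/T)$. This is $o(p(\lambda/\gamma))$, since $p(\lambda/\gamma)\ge c\gamma$.

Moreover, $p$ decreases and $zp(z)$ increases. Multiplying the argument of $p$ by $1+o(1)$ therefore multiplies its value by $1+o(1)$. By (16),
$$\frac1T\sum_t\Pi_t(\lambda)=(1+o(1))\,p(\lambda/\gamma).$$
The bias term is thus $-p(\Sigma/\gamma)f^*$, up to an error $o(B_T)$.

**Step 3: the noise.** The weights vanish at $t=T$, and their increments are
$$W_{t-1}-W_t=\eta_t\Pi_t,\qquad W^0_{t-1}-W^0_t=(1+o(1))\,\eta_t^0e^{-\lambda S_t}.$$
For $t>T'$, (16) shows that these increments differ by at most $o(1)\eta_t^0e^{-\lambda S_t/2}$. Furthermore,
$$\sum_t\eta_t^0e^{-\lambda S_t/2}\le C\int_0^{1/\gamma}e^{-\lambda u/2}\,du\le\frac C{\lambda+\gamma}.$$
The increments with $t\le T'$ total at most $o(1/\gamma)e^{-\lambda/(2\gamma)}$. So the total variation of $t\mapsto W_t(\lambda)-W_t^0(\lambda)$ is $o(1)/(\lambda+\gamma)$.

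Summation by parts in each coordinate now gives
$$\Big|\frac1T\sum_t(W_t-W_t^0)(\Sigma)\xi_t\Big|_\Sigma^2\le\frac{o(1)}{T^2}\sum_i\frac{\lambda_i(M^*_{T,i})^2}{(\lambda_i+\gamma)^2}.$$
Since $\int e_i^2\,d\mu\le\lambda_i/w_-$, Doob's inequality yields $\mathbb E(M^*_{T,i})^2\le4TL^2\lambda_i/w_-$. The right side is therefore $o_P(V_T)$.

Next, $\xi_t-\xi_t^*$ is a martingale difference sequence satisfying
$$\mathbb E\langle\xi_t-\xi_t^*,e_i\rangle^2\le\frac{\lambda_i}{w_-}\,\mathbb E\min\big(4L^2,H^2\|f_t-f^*\|^2\big).$$
The last expectation tends to zero by Theorem 3 and dominated convergence. The weights $W_t^0$ are deterministic, so (15) gives
$$\mathbb E\Big|\frac1T\sum_{t=1}^TW_t^0(\Sigma)(\xi_t-\xi_t^*)\Big|_\Sigma^2=o(V_T).$$

**Step 4: the nonlinear term.** By (15) and Lemma 4,
$$|W_t(\Sigma)R_t|_\Sigma\le C\|(\Sigma+\gamma)^{-1/2}R_t\|\le C\sqrt{\mathcal N_T}\,\Delta_t.$$
By (8), the average of these terms is $O(\gamma\sqrt{\mathcal N_T})$. If $D=0$, then $R_t=0$ for all large $t$, and the average is $o(B_T)$. ∎

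### B.6 Proof of Corollary 3

Theorem 3 gives $\bar f_T\to f^*$ in $\mathcal H$, and hence uniformly on $\mathcal X$. Integrating (C), we obtain
$$\Delta(\bar f_T)=\big(\tfrac12+o(1)\big)|\bar f_T-f^*|_\Sigma^2.$$
Let $Z_T=\frac1T\sum_tW_t^0(\Sigma)\xi_t^*$. By (15), $\mathbb E|Z_T|_\Sigma^2\le CV_T$. Theorem 4 now proves part 2 and the first claim of part 1.

For the source condition, let $\Sigma_0=\int K_x\otimes K_x\,d\mu$. When $\beta\ge1/2$, the condition says that $f^*$ lies in the range of $\Sigma_0^{\beta-1/2}$. We have $w_-\Sigma_0\preceq\Sigma$, and powers with exponent in $[0,1]$ are operator monotone. Thus $\Sigma_0^{2\beta-1}\preceq C\Sigma^{2\beta-1}$ for $\beta\le1$. Douglas's range inclusion lemma gives $f^*=\Sigma^{\beta-1/2}h$ for some $h\in\mathcal H$. Therefore
$$B_T\le\|h\|\sup_{\lambda>0}\lambda^\beta p(\lambda/\gamma_T)\le C\gamma_T^\beta.$$

For part 3, the variance assumption gives $\mathbb E\langle\xi_t^*,e_i\rangle^2\ge c\lambda_i$. Also, $W_t^0(\lambda)\ge c/(\lambda+\gamma_T)$ for $t\le T/4$. So $U_T=Z_T-p(\Sigma/\gamma_T)f^*$ satisfies
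$$\mathbb E|U_T|_\Sigma^2\asymp B_T^2+V_T.$$
The summands of $Z_T$ are independent and centered, with $\Sigma$-norm at most $C\gamma_T^{-1/2}/T=o(B_T)$. Expanding the fourth moment gives $\mathbb E|U_T|_\Sigma^4\le C(B_T^2+V_T)^2$.

By the Paley–Zygmund inequality, $|U_T|_\Sigma^2\ge c(B_T^2+V_T)$ with probability bounded away from zero. Since $D=0$, the remainder in Theorem 4 is $o_P(B_T+\sqrt{V_T})$, which proves part 3. ∎
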